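\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\title{On the lengths of $t$-based confidence intervals\\ without normality or independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From $n=mk$ observations one can form the ordinary $t$-interval, or the $t$-interval based on the means of $m$ groups of size $k$. Zhang and Fang proved that the first has the smaller expected length when the observations are $iid$ normal. We prove that it has the smaller expected length for every exchangeable sample and all $m$ and $k$, provided that the nominal level $1-\alpha$ satisfies $\alpha\le\alpha_*\approx0.188$. We identify $\alpha_*$ exactly and show that it cannot be increased. The comparison holds for every increasing convex function of the length, and between any two nested groupings into equal groups. The main tool is a Khinchin-type inequality for random partitions. For normal samples we also obtain, at every level, a lower bound for the cost of grouping with the best possible constant.
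\end{abstract}

\section{Introduction}\label{sec:intro}

We study two confidence intervals for the common mean of observations $X_1,\dots,X_n$. Write $\overline X$ and $S_n^2$ for the sample mean and variance. The ordinary $t$-interval at nominal level $1-\alpha$ is
\begin{equation}\label{n-case}
\overline X\pm t_{n-1,1-\alpha/2}\,\frac{S_n}{\sqrt n}.
\end{equation}
If $n=mk$, the sample can also be cut into $m$ consecutive groups of size $k$, with means $\overline X_1,\dots,\overline X_m$. This gives the batch means interval
\begin{equation}\label{m-case}
\overline X\pm t_{m-1,1-\alpha/2}\,\frac{S_m}{\sqrt m},\qquad S_m^2=\frac1{m-1}\sum_{i=1}^m(\overline X_i-\overline X)^2 .
\end{equation}
Both intervals are routinely used with data that are not normal. Is it always true that grouping makes the interval longer on average?

The answers known to us are Gaussian, either exactly or in the limit. Schmeiser \cite{Sch} studied how the expected length of \eqref{m-case} falls with $m$ when the group means are normal. Kagan and Malinovsky \cite{KM} showed that the expected length of \eqref{n-case} decreases with the size of a normal sample. The closest work is that of Zhang and Fang \cite{ZF}. Their main theorem says that, for $iid$ normal samples, fixed $n$ and every $\alpha$, the expected length of \eqref{m-case} decreases in $m$. More recently, He and Lam \cite{HL} proved that \eqref{m-case} is asymptotically shortest among homogeneous unbiased intervals built from the same number of estimates. There $m$ is fixed and the group means obey a central limit theorem.

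We remove both normality and independence from the comparison of \eqref{n-case} with \eqref{m-case}, at every finite sample size, and we find the exact range of levels in which this can be done. The range contains the 90\%, 95\% and 99\% levels. We also strengthen the theorem of \cite{ZF} in its own setting, for all $\alpha$.

Our proof bounds from below the mean of $S_m$ when a fixed data set is grouped at random. For $m=2$ this is a Khinchin inequality for balanced signs, whose optimal constant was found by Ivanisvili and Xie \cite{IX}. Here we need all $m$, with a constant that tends to one fast enough as $m$ grows. One step adapts the improved Poincar\'e inequality for even functions, which Kwapie\'n, Lata\l a and Oleszkiewicz \cite{LO,KLO} used for the Khinchin--Kahane inequality.

Section \ref{sec:main} states the theorems and the lemmas behind them, and Section \ref{sec:proofs} proves them. Section \ref{sec:ext} treats random allocation and unequal groups. Section \ref{sec:num} gives numerical examples, and Section \ref{sec:disc} says what remains open.

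\section{Main Theorems}\label{sec:main}

We write $t_d=t_{d,1-\alpha/2}$ and $z=\Phi^{-1}(1-\alpha/2)$. The lengths of \eqref{n-case} and \eqref{m-case} are
\[
I_n=2t_{n-1}\frac{S_n}{\sqrt n},\qquad I_m=2t_{m-1}\frac{S_m}{\sqrt m}.
\]
For $n=mk$ with $m,k\ge2$, put
\[
c=\frac1{m-1},\qquad \beta=\frac{n-k}{n-1},\qquad
\Delta=\frac1{m-1}-\frac1{n-1}=\frac{n(k-1)}{(n-k)(n-1)}.
\]
Fix a nonconstant $x\in\mathbb R^n$, list its coordinates in uniformly random order, and compute from this list
\[
R=\frac{S_m/\sqrt m}{S_n/\sqrt n}=\frac{t_{n-1}}{t_{m-1}}\cdot\frac{I_m}{I_n}.
\]
As $R$ does not depend on location or scale, we always take $\sum x_i=0$ and $\sum x_i^2=1$.

We need some measures of skewness and kurtosis. For a nonzero $y\in\mathbb R^r$ with coordinate sum zero, let $p_j(y)=\sum y_i^j/\|y\|^j$. With $\gamma_r=(r-2)/\sqrt{r(r-1)}$, set
\[
g(y)=\frac{|p_3(y)|}{\gamma_r},\qquad s(y)=\frac{p_4(y)-1/r}{\gamma_r^2},\qquad
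\tau(y)=\frac{(r-1)(r-2)}{r(r-3)}\,\bigl(1-s(y)\bigr).
\]
The last two are used only for $r\ge4$. We put $g(y)=1$ if $r=2$ or $y=0$, and $\tau(0)=0$. Wilkins' inequality \cite{Wil} states that $|p_3(y)|\le\gamma_r$, so $g\le1$. Without an argument, $p_j$, $s$ and $\tau$ refer to $x$. Since $s\ge0$,
\begin{equation}\label{eq:taumax}
\tau\le1+\frac2{n(n-3)} .
\end{equation}

We begin with a classical fact from the permutation theory of the analysis of variance; see \cite{Pit,BA}.

\begin{Prop}\label{prop}
$\E R^2=1$ and $\Var(R^2)=2\tau\Delta$.
\end{Prop}

It follows that $\E I_n^2\le\E I_m^2$ for every exchangeable sample and every $\alpha$. For the lengths themselves Jensen's inequality points the wrong way, because it gives $\E R\le1$. The comparison then depends on the level. Let $\alpha_*$ be the solution of
\begin{equation}\label{eq:star}
\frac{t_{2,1-\alpha/2}}{t_{5,1-\alpha/2}}=\sqrt{\frac53}.
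\end{equation}
We show below that the solution is unique and that $0.187<\alpha_*<0.189$.

\begin{theorem}\label{thm:main}
\textup{(a)} Let $0<\alpha\le\alpha_*$, and let $X_1,\dots,X_n$ be exchangeable. Then for every divisor $m\ge2$ of $n$,
\[
\E I_n\le\E I_m .
\]
More generally, if $m\ge2$ divides $m'$ and $m'$ divides $n$, then $\E\phi(I_{m'})\le\E\phi(I_m)$ for every nondecreasing convex $\phi:[0,\infty)\to[0,\infty)$. The expectations may be infinite.

\textup{(b)} If $\alpha>\alpha_*$, there is a bounded exchangeable sample of size $6$ with $\E I_6>\E I_3$.
\end{theorem}

The proof rests on three lemmas. The first measures how much the critical value grows under grouping. For real $d>0$ let
\[
\ell_d=\frac{t_d\,\Gamma\bigl(\frac{d+1}2\bigr)}{\sqrt d\,\Gamma\bigl(\frac d2\bigr)}.
\]

\begin{lemma}\label{lm:quant}
Let $1\le d_1<d_2$.
\begin{itemize}
\item[(a)] The ratio $t_{d_1}/t_{d_2}$ is strictly decreasing in $\alpha\in(0,1)$.
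\item[(b)] For every $\alpha\in(0,1)$, $\log(\ell_{d_1}/\ell_{d_2})>\frac{z^2}4\bigl(\frac1{d_1}-\frac1{d_2}\bigr)$.
\item[(c)] If $d_1\ge2$ and $z\ge1$, then $\log(t_{d_1}/t_{d_2})>\frac{1+z^2}4\bigl(\frac1{d_1}-\frac1{d_2}\bigr)$.
\end{itemize}
\end{lemma}

The other two measure how much the estimated standard error can shrink.

\begin{lemma}\label{lm:one}
Let $u,y\in\mathbb R^m$ have coordinate sums zero, and let $\sigma$ be a uniform random permutation of the coordinates. Then
\[
\Var\|u+\sigma y\|\le\frac2m\,\min\bigl(\|u\|^2,\|y\|^2\bigr)\,\bigl\{1-\eta\,(1-g(y))\bigr\},
\]
where $\eta=(\sqrt2-1)(1-\sqrt2\,c)\frac{1-c}{1+c}\in[0,\frac12)$.
\end{lemma}

\begin{lemma}\label{lm:R}
The following bounds hold for every $x$.
\begin{itemize}
\item[(a)] For all $m,k\ge2$,
\[
(\E R)^{-2}\le(1+c)\Bigl(1+\frac{2\tau\Delta}n\Bigr)\le\exp\Bigl(\frac{k}{k-1}\,\Delta\Bigr).
\]
\item[(b)] If $k=3$ and $m\ge7$, then $\E R\ge e^{-0.68\Delta}$.
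\item[(c)] If $k=2$, then $\E R\ge0.868$ for $m=4$, $\E R\ge0.907$ for $m=5$, and $\E R\ge e^{-0.68\Delta}$ for $m\ge6$.
\end{itemize}
\end{lemma}

The next theorem compares groupings that need not be nested. It also shows that large groups allow values of $\alpha$ beyond $\alpha_*$.

\begin{theorem}\label{thm:two}
Let $X_1,\dots,X_n$ be exchangeable, and let $3\le m<m'$ be any two divisors of $n$. If
\[
z^2\ge\frac{m'+m}{m'-m},
\]
then $\E I_{m'}\le\E I_m$. On the other hand, if $z<1$ and $k\ge2$ are fixed, then for all large $m$ some bounded exchangeable sample of size $n=mk$ has $\E I_n>\E I_m$.
\end{theorem}

For $m'=n$ the condition reads $z^2\ge(k+1)/(k-1)$, so it is sharp as $k\to\infty$. At the 95\% level it holds whenever $m'\ge1.71\,m$.

Finally we return to normal samples. Theorem 1 of \cite{ZF} bounds the ratio below by $1$.

\begin{theorem}\label{thm:normal}
Let the sample be $iid$ normal, and let $2\le m<m'$ be divisors of $n$. For every $\alpha\in(0,1)$,
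\[
\frac{\E I_m}{\E I_{m'}}>\exp\Bigl\{\frac{z^2}4\Bigl(\frac1{m-1}-\frac1{m'-1}\Bigr)\Bigr\}.
\]
For no $\alpha$ can $z^2/4$ be replaced by a larger constant.
\end{theorem}

\section{Proofs}\label{sec:proofs}

Let $B$ be the sum of the squares of the $m$ group totals of the permuted vector $x$, so that $R^2=B/\beta$. We use two elementary facts. First, H\"older's inequality $\E\xi\le(\E\sqrt\xi)^{2/3}(\E\xi^2)^{1/3}$ gives
\begin{equation}\label{eq:holder}
\E\sqrt\xi\ge(1+\Var\xi)^{-1/2}\qquad\text{if }\xi\ge0\text{ and }\E\xi=1 .
\end{equation}
Second, let $y\in\mathbb R^r$ have sum zero, with $r\ge4$, and let $\pi$ be a uniform permutation. Then
\begin{equation}\label{eq:tau}
\|y\|^4\tau(y)=\frac{(r-1)^2}4\,\E\,(y_{\pi(1)}-y_{\pi(2)})^2(y_{\pi(3)}-y_{\pi(4)})^2 .
\end{equation}
Indeed, for $\|y\|=1$, one quarter of the expectation expands to
\[
\frac{1-p_4(y)}{r(r-1)}-\frac{2(2p_4(y)-1)}{r(r-1)(r-2)}+\frac{3-6p_4(y)}{r(r-1)(r-2)(r-3)}=\frac{\tau(y)}{(r-1)^2}.
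\]

\begin{proof}[Proof of Proposition \ref{prop}]
Two given coordinates share a group with probability $\frac{k-1}{n-1}$, and $\sum_{i\ne j}x_ix_j=-1$. Hence $\E B=\beta$. Next, $\E B^2$ is a symmetric quartic form in $x$, so $\Var(R^2)$ is an affine function of $p_4$, and thus of $\tau$. If $n-1$ coordinates are equal, then $R$ is constant and $\tau=0$. Therefore $\Var(R^2)$ is a constant multiple of $\tau$.

To find the constant, take for $x$ a standardized normal sample. Then $\frac{m-1}{n-1}R^2$ has the Beta$(\frac{m-1}2,\frac{n-m}2)$ law, so $R^2$ has variance $2\Delta\frac{n-1}{n+1}$. By \eqref{eq:tau} and the independence of the length and direction of the residual vector, $\E\tau=\frac{n-1}{n+1}$. The constant is therefore $2\Delta$.
\end{proof}

We next deduce Theorem \ref{thm:main} from the lemmas, and then prove the lemmas in turn.

\begin{proof}[Proof of Theorem \ref{thm:main}]
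The ratio $t_2/t_5$ is $1.292\ldots$ at $\alpha=0.187$ and $1.289\ldots$ at $\alpha=0.189$, while $\sqrt{5/3}=1.2909\ldots$. By Lemma \ref{lm:quant}(a), equation \eqref{eq:star} has exactly one solution, and it lies between these two values of $\alpha$.

(a) Let $\alpha\le\alpha_*$. Then $z^2>1.72$. We claim that for all $m,k\ge2$ and all $x$,
\begin{equation}\label{eq:goal}
\E R\ge t_{n-1}/t_{m-1}.
\end{equation}
For $m\ge3$, Lemma \ref{lm:quant}(c) bounds the right side by $e^{-0.68\Delta}$. So Lemma \ref{lm:R} proves \eqref{eq:goal} when $k\ge4$ and $m\ge3$, when $k=3$ and $m\ge7$, and when $k=2$ and $m\ge6$.

For $(m,k)=(3,2)$, \eqref{eq:taumax} gives $\tau\Delta\le1/3$. By Proposition \ref{prop} and \eqref{eq:holder}, $\E R\ge\sqrt{3/5}$. This is at least $t_5/t_2$, because $\alpha\le\alpha_*$.

In the remaining cases it is enough, by Lemma \ref{lm:quant}(a), to check \eqref{eq:goal} at $\alpha=0.2$. The tabulated values of $t_{d,0.9}$ are
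\[
\begin{array}{c|cccccc}
d&1&2&3&4&5&7\\
t_d&3.0777&1.8856&1.6377&1.5332&1.4759&1.4149\\ \hline
d&8&9&11&14&17&\\
t_d&1.3968&1.3830&1.3634&1.3450&1.3334&
\end{array}
\]
For $m=2$ we have $\tau\Delta\le\frac{(n-2)^2}{n(n-3)}\le1$. Hence $\E R\ge1/\sqrt3$ by \eqref{eq:holder}, while $t_{n-1}/t_1\le t_3/t_1$. For the other cases we use Lemma \ref{lm:R}(c) if $k=2$, and the first inequality of Lemma \ref{lm:R}(a) with \eqref{eq:taumax} if $k=3$. The results are
\[
\begin{array}{c|ccccccc}
(m,k)&(2,k)&(4,2)&(5,2)&(3,3)&(4,3)&(5,3)&(6,3)\\ \hline
\E R\ge&0.577&0.868&0.907&0.783&0.848&0.883&0.905\\
t_{n-1}/t_{m-1}\le&0.533&0.865&0.903&0.741&0.833&0.878&0.904
\end{array}
\]
This proves \eqref{eq:goal}.

Now permute the sample $X$ by an independent uniform permutation, and let $I_m^*$ be the resulting value of $I_m$. By exchangeability, $I_m^*$ has the law of $I_m$. By \eqref{eq:goal}, $\E(I_m^*\mid X)\ge I_n$; if all observations are equal, both sides vanish. Jensen's inequality gives $\E\phi(I_m)\ge\E\phi(I_n)$. For general $m'$, apply this to the $m'$ group means, which are again exchangeable.

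(b) Let $X$ be a uniform permutation of $(1,1,1,-1,-1,-1)$. Of the $15$ pairings, six give three zero means and nine give the means $1,0,-1$. So $R=\sqrt{5/3}$ with probability $3/5$, and $R=0$ otherwise. Thus $\E I_3/\E I_6=\sqrt{3/5}\;t_2/t_5$, which is less than $1$ for $\alpha>\alpha_*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:quant}]
(a) We use the density crossing argument of \cite[Lemma 2.2]{ZF}. Let $F_d$ be Student's distribution function, and fix $a>0$. The logarithmic derivative of $F_{d_1}'(ar)/F_{d_2}'(r)$ is
\[
r\Bigl(\frac{d_2+1}{d_2+r^2}-\frac{(d_1+1)a^2}{d_1+a^2r^2}\Bigr),
\]
which has at most one positive zero. So the derivative of $F_{d_1}(ar)-F_{d_2}(r)$ has at most two positive zeros. This difference vanishes at $0$ and at $\infty$, so by Rolle's theorem it has at most one positive zero. Hence $t_{d_1}/t_{d_2}$ takes each value $a$ at most once. The ratio is continuous in $\alpha$, and it tends to $\infty$ as $\alpha\to0$, because $t_d$ is then of order $\alpha^{-1/d}$. It is therefore strictly decreasing.

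(b) Let $d\ge1$. Put $L(r)=\log\cosh r$, $f=e^{-dL}$ and
\[
C=\int_0^\infty f=\frac{\sqrt\pi\,\Gamma(d/2)}{2\Gamma((d+1)/2)},\qquad
\kappa=-\partial_d\log C=\frac1C\int_0^\infty Lf .
\]
Write $t_d=\sqrt d\sinh v$. The same substitution in Student's density gives $\int_0^vf=(1-\alpha)C$. Also $\ell_d=\sqrt\pi\sinh v/(2C)$. Differentiating in $d$, we obtain
\begin{equation}\label{eq:der}
-\partial_d\log\ell_d=\frac{\int_0^v(\kappa-L)f}{f(v)\tanh v}-\kappa .
\end{equation}

We first bound $\varepsilon=\kappa-\frac1{2d}$. The integral formula for the digamma function gives $\kappa=\int_0^\infty e^{-dr}(1+e^{-r})^{-1}\,\mathrm dr$. The function $\sech^2(r/2)$ is the characteristic function of a centered variable $\xi$ of variance $1/2$, a sum of two independent hyperbolic secant variables. Integration by parts and Jensen's inequality give
\begin{equation}\label{eq:eps}
\varepsilon=\frac1{4d}\int_0^\infty e^{-dr}\sech^2(r/2)\,\mathrm dr=\frac14\,\E\frac1{d^2+\xi^2}\ge\frac1{4d^2+2}.
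\end{equation}
In particular $\varepsilon\ge\frac1{4d(d+1)}$, so
\[
\lambda:=\frac{2(d+1)\kappa-1}3=\frac1{3d}+\frac{2(d+1)\varepsilon}3\ge\frac1{2d}.
\]

Consider $\Psi(r)=\int_0^r(\kappa-L)f-(\kappa+\lambda L(r))f(r)\tanh r$. It vanishes at $0$ and at $\infty$. Since $\tanh^2r=1-e^{-2L}$,
\[
\frac{\Psi'(r)}{f(r)\tanh^2r}=(d+1)\kappa-\lambda+\lambda(d+1)L-\frac{1+\lambda}2\,(L+L\coth L).
\]
The right side is strictly concave in $L$, and by the choice of $\lambda$ it tends to $0$ as $L\to0$. As $\Psi'$ integrates to zero, it must be first positive and then negative. Hence $\Psi>0$ on $(0,\infty)$, and \eqref{eq:der} yields $-\partial_d\log\ell_d>\lambda L(v)$.

Next, $2dL(v)\ge z^2$, which is an inequality of Wallace \cite{Wal}. To see it, let $V$ have density $f/C$ on $(0,\infty)$. The density of $\sqrt{2dL(V)}$, divided by the half-normal density, is proportional to $\{L/(1-e^{-2L})\}^{1/2}$. This ratio is increasing, so the variable is stochastically larger than a half-normal one. Comparing quantiles gives the inequality. Altogether,
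\begin{equation}\label{eq:rate}
-\partial_d\log\ell_d>\frac{\lambda z^2}{2d}\ge\frac{z^2}{4d^2},
\end{equation}
and (b) follows by integration.

(c) We have $-\partial_d\log t_d=\varepsilon-\partial_d\log\ell_d$. For $d\ge2$, \eqref{eq:eps} gives $\varepsilon\ge\frac1{d(4d+1)}$, and so
\[
\varepsilon+\frac\lambda{2d}=\frac1{6d^2}+\frac{4d+1}{3d}\,\varepsilon\ge\frac1{2d^2}.
\]
For $z\ge1$, \eqref{eq:rate} now shows that $-\partial_d\log t_d>\frac1{2d^2}+\frac{z^2-1}{4d^2}=\frac{1+z^2}{4d^2}$. Integration completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:one}]
We may assume that $u,y\ne0$. Let $a\ge b$ be their two norms, and put $g=g(y)$ and $\rho=\langle u,\sigma y\rangle/(ab)\in[-1,1]$. Then
\[
\|u+\sigma y\|=\varphi(\rho),\qquad\varphi(r)=\sqrt{a^2+b^2+2abr}.
\]
Direct expansion gives the familiar moments $\E\rho=0$, $\E\rho^2=c$ and, for $m\ge3$,
\[
\E\rho^3=\frac{m\,p_3(u)\,p_3(y)}{(m-1)(m-2)}\ge-c(1-c)g .
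\]
For $m=2$ this lower bound also holds, since $\E\rho^3=0$. It follows that
\begin{equation}\label{eq:third}
\E(1+\rho)(\rho-c)^2=\E\rho^3+c(1-c)\ge c(1-c)(1-g).
\end{equation}

Let $h=\varphi(c)$ and $\psi(r)=4a^2b^2/(\varphi(r)+h)^2$, so that $(\varphi(r)-h)^2=(r-c)^2\psi(r)$. The function $\psi$ is convex and decreasing on $[-1,1]$. Hence
\[
\psi(r)\le\psi(-1)-(1+r)J,\qquad J=\tfrac12\{\psi(-1)-\psi(1)\}\ge0 .
\]
Let $\rho_0$ equal $-1$ with probability $1/m$, and $c$ otherwise. It has the same first two moments as $\rho$. By \eqref{eq:third},
\[
\E(\varphi(\rho)-h)^2\le\E(\varphi(\rho_0)-h)^2-c(1-c)(1-g)J .
\]
Since $\E\varphi(\rho)^2=\E\varphi(\rho_0)^2$, this says that
\[
\E\varphi(\rho)\ge\E\varphi(\rho_0)+\frac{c(1-c)(1-g)J}{2h}.
\]
Square this, and use $\E\varphi(\rho_0)\ge h/(1+c)$ together with
\[
\Var\varphi(\rho_0)=\frac{m-1}{m^2}(h-a+b)^2=c\,\psi(-1).
\]
With $\omega=\frac{1-c}{1+c}(1-g)\in[0,1]$, the result is
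\begin{equation}\label{eq:mix}
\Var\varphi(\rho)\le c\,\psi(-1)-c\,\omega J=(1-\omega)\,c\,\psi(-1)+\omega\,c\,\frac{\psi(-1)+\psi(1)}2 .
\end{equation}

We bound the two terms separately. Because $c\le1$, squaring shows that $h\le a-b+b\sqrt{2+2c}$. Therefore $c\,\psi(-1)\le2b^2/m$. Next, $h\ge q:=\sqrt{a^2+b^2}$ gives $\psi(-1)\le(b+q-a)^2$ and $\psi(1)\le(b-q+a)^2$. As $0\le q-a\le(\sqrt2-1)b$,
\[
c\,\frac{\psi(-1)+\psi(1)}2\le c\,(4-2\sqrt2)\,b^2=\frac{2b^2}m\bigl\{1-(\sqrt2-1)(1-\sqrt2\,c)\bigr\}.
\]
Substituting both bounds in \eqref{eq:mix} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:R}(a)]
Arrange the permuted coordinates in an $m\times k$ array whose rows are the groups. Let $\mathcal C$ record which indices fall in each column. Let $y_l\in\mathbb R^m$ list the entries of column $l$ in the order of their indices, with the column mean subtracted. Put $Y_l=\|y_l\|^2$ and $T=\sum_lY_l\le1$. Given $\mathcal C$,
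\[
\sqrt B=\|\sigma_1y_1+\dots+\sigma_ky_k\|
\]
with independent uniform permutations $\sigma_l$. In particular $\E(B\mid\mathcal C)=T$.

This norm does not change when the same permutation is applied to all columns. So its conditional mean given any single $\sigma_l$ is constant, and its Hoeffding decomposition has no terms of order one. Let $\Var_l$ denote the variance in $\sigma_l$ alone. In the sum of the expected values of the $\Var_l$, a term of order $j$ is counted $j$ times \cite{ES}. Hence
\[
\Var(\sqrt B\mid\mathcal C)\le\frac12\sum_l\E(\Var_l\sqrt B\mid\mathcal C).
\]
Apply Lemma \ref{lm:one} with $u=\sum_{j\ne l}\sigma_jy_j$, for which $\E(\|u\|^2\mid\mathcal C)=T-Y_l\le1-Y_l$. We get $\Var(\sqrt B\mid\mathcal C)\le(T-D)/m$, where
\[
D=\sum_lD_l,\qquad D_l=Y_l-\min(Y_l,1-Y_l)\{1-\eta(1-g(y_l))\}\in[0,Y_l].
\]
Consequently
\begin{equation}\label{eq:TD}
\E R\ge\frac{\E\sqrt{T+cD}}{\sqrt{(1+c)\beta}} .
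\end{equation}

Now $T=1-\frac{k-1}{n-1}\widetilde R^2$, where $\widetilde R$ is defined like $R$ but with the $k$ columns as the groups. Proposition \ref{prop} gives $\E T=\beta$ and $\Var(T/\beta)=2\tau\Delta/n$. By \eqref{eq:holder},
\begin{equation}\label{eq:T}
\E\sqrt{T/\beta}\ge(1+2\tau\Delta/n)^{-1/2}.
\end{equation}
Dropping $D$ from \eqref{eq:TD} proves the first inequality in (a).

For the second, note that $\log(1+c)\le c/\sqrt{1+c}\le c(1-\frac1{2m})$ and $c=\frac k{k-1}(1-\frac1n)\Delta$. Thus
\[
\frac{k\Delta}{k-1}-\log(1+c)\ge\frac\Delta n\cdot\frac k{k-1}\Bigl(1+\frac k2-\frac1{2m}\Bigr)\ge\frac\Delta n\cdot\frac{k(2k+3)}{4(k-1)}\ge\frac{3\Delta}n .
\]
This is at least $2\tau\Delta/n$, because $\tau\le3/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:R}(b)]
By Proposition \ref{prop} and \eqref{eq:holder}, $\E R\ge e^{-\tau\Delta}$, which settles the case $\tau\le0.68$. In view of \eqref{eq:taumax}, we may assume $0.68\le\tau\le1.01$. This time we keep $D$ in \eqref{eq:TD}.

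Write $g_l=g(y_l)$ and $h_l=1-g_l^2$. From $(g_l-\frac34)^2\ge0$ we get $1-g_l\ge\frac23h_l-\frac1{24}$. This implies
\begin{equation}\label{eq:Dl}
D_l\ge\eta\Bigl(\frac43Y_l^2h_l-\frac{Y_l}{24}\Bigr).
\end{equation}
Indeed, if $Y_l\le\frac12$, then $D_l=\eta Y_l(1-g_l)$ and $Y_l\ge2Y_l^2$. If $Y_l>\frac12$, then $D_l=2Y_l-1+\eta(1-Y_l)(1-g_l)$. This exceeds the right side of \eqref{eq:Dl} by at least $(2Y_l-1)\{1-\frac23\eta h_l(1+Y_l)\}\ge0$.

For a unit vector $y\in\mathbb R^m$ with sum zero, $p_3(y)=\sum y_i(y_i^2-1/m)$. The Cauchy--Schwarz inequality gives $g(y)^2\le s(y)$. Thus $h_l\ge\zeta\,\tau(y_l)$, where $\zeta=\frac{m(m-3)}{(m-1)(m-2)}$. Four entries drawn without replacement from a column are, unconditionally, four entries drawn without replacement from $x$. So \eqref{eq:tau} gives $\E[Y_l^2\tau(y_l)]=\bigl(\frac{m-1}{n-1}\bigr)^2\tau=\beta^2\tau/9$. Summing \eqref{eq:Dl} over the three columns, we find
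\[
\E D\ge\eta\beta\Bigl(\frac49\zeta\beta\tau-\frac1{24}\Bigr).
\]
As $0\le D\le T\le1$, we have $\sqrt{T+cD}\ge\sqrt T+cD/(1+\sqrt{1+c})$. By \eqref{eq:TD} and \eqref{eq:T},
\begin{equation}\label{eq:k3}
\sqrt{1+c}\;\E R\ge1-\frac{\tau\Delta}n+\frac{c\,\eta\sqrt\beta}{1+\sqrt{1+c}}\Bigl(\frac49\zeta\beta\tau-\frac1{24}\Bigr).
\end{equation}

It remains to estimate the constants. Here $c\le\frac16$, $\beta=\frac3{3+2c}$ and $\Delta=\frac{2c(1+c)}{3+2c}$. Hence $\Delta/n\le\frac29c^2$ and $\zeta\beta\ge(1-0.4c)(1-\frac23c)\ge1-1.07c$. Also
\[
\frac{\eta\sqrt\beta}{1+\sqrt{1+c}}\ge\frac{\sqrt2-1}2(1-2c)(1-\sqrt2c)\Bigl(1-\frac c3\Bigr)\Bigl(1-\frac c4\Bigr)\ge0.207(1-2c)^2 .
\]
So the right side of \eqref{eq:k3} is at least $1+cH(\tau)$, where
\[
H(\tau)=0.207(1-2c)^2\Bigl\{\frac49(1-1.07c)\tau-\frac1{24}\Bigr\}-\frac29c\tau .
\]
Expanding, and using $c^3\le c^2/6$, gives
\[
H(0.68)\ge0.0538-0.436c+0.41c^2,\qquad H(1.01)\ge0.0842-0.663c+0.67c^2 .
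\]
Both quadratics exceed $0.047-0.355c$, since the two differences have negative discriminants. As $H$ is affine, $H(\tau)>0.047-0.355c$ on all of $[0.68,1.01]$.

Finally, $\frac12\log(1+c)\le\frac c2-\frac29c^2$ and $\Delta\ge\frac23c(1+0.3c)$. So $\frac12\log(1+c)-0.68\Delta$ is at most $r=0.047c-0.358c^2$, and $|r|\le0.047c$. Therefore
\[
\sqrt{1+c}\;e^{-0.68\Delta}\le1+r+r^2\le1+0.047c-0.355c^2\le\sqrt{1+c}\;\E R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:R}(c)]
Here $n=2m\ge8$. Put $w=R^2-1$. Proposition \ref{prop} gives $\E w^2=2(1-s)/(n-3)$. We also need the third moment.

The variable $Z=B-1$ is the sum of $x_ix_j$ over ordered pairs of distinct indices in the same group. Any $j$ given disjoint pairs are all groups with probability $1/\{(n-1)(n-3)\cdots(n-2j+1)\}$. Summing over distinct indices, we have
\begin{gather*}
\sum x_i^3x_j^3=p_3^2-p_6,\qquad \sum x_{i_1}^2x_{i_2}^2x_{i_3}x_{i_4}=2p_3^2-6p_6+5p_4-1,\\
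\sum x_{i_1}\cdots x_{i_6}=40p_3^2-120p_6+90p_4-15 .
\end{gather*}
These sums correspond to $j=1,2,3$, and they occur in $Z^3$ with multiplicities $4$, $6$ and $1$. Hence
\begin{equation}\label{eq:Z3}
\E Z^3=\frac{4(n^2-5n+10)p_3^2-4n(n+1)p_6+30(n-2)p_4-6n+15}{(n-1)(n-3)(n-5)} .
\end{equation}
By definition $p_4=1/n+\gamma_n^2s$. Wilkins' inequality for the vector $(x_i^2-1/n)_i$ gives $p_6\le n^{-2}+3\gamma_n^2s/n+\gamma_n^4s^{3/2}$. Insert these in \eqref{eq:Z3} and drop the term in $p_3^2$. Since $\E Z=-1/(n-1)$,
\[
\beta^3\E w^3=\E Z^3+\frac{3\beta^2\E w^2}{n-1}+\frac1{(n-1)^3}.
\]
With $\beta=\frac{n-2}{n-1}$, simplification gives
\begin{equation}\label{eq:w3}
n(n-3)(n-5)\,\E w^3\ge-\frac{16}{n-2}+12(n-3)s-4(n+1)(n-2)s^{3/2}.
\end{equation}

Let $b=0.36$ for $n=8,10$, and $b=0.38$ for $n\ge12$. As $B\le2$, we have $R^2\le7/3$ in the first case and $R^2\le11/5$ in the second. On these ranges $(1+R)^{-2}\le1-bR^2$, because the left side is convex in $R^2$ and the inequality holds at both ends. Therefore
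\[
2(1-\E R)=\E(R-1)^2=\E\frac{w^2}{(1+R)^2}\le\min\bigl\{\E w^2,\ (1-b)\E w^2-b\,\E w^3\bigr\}.
\]
We claim that
\begin{equation}\label{eq:k2}
1-\E R\le\frac1{n-3}\Bigl(1-b+\frac{8b}{n(n-2)(n-5)}\Bigr).
\end{equation}
For $s\ge b$ this follows from the first entry of the minimum. For $s<b$ it follows from the second entry and \eqref{eq:w3}, provided that
\[
\frac{1-b}b\,n(n-5)+6(n-3)-2(n+1)(n-2)\sqrt s\ge0 .
\]
Since $(1-b)/b\ge1.63$ and $\sqrt s\le0.62$, the left side is at least $0.39n^2-0.91n-15.52$. This is positive for $n\ge8$, so \eqref{eq:k2} holds.

For $n=8$ and $n=10$, \eqref{eq:k2} gives the stated bounds. For $n\ge12$ it gives $\E R\ge1-r$ with $r=0.625/(n-3)<0.07$. In that case $(n-3)\Delta>0.98$, and so $-\log(1-r)\le1.04\,r\le0.68\Delta$.
\end{proof}

The last two theorems now follow quickly. For their sharpness we use the standard expansion \cite[26.7.5]{AS}
\begin{equation}\label{eq:CF}
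\log(t_d/z)=\frac{1+z^2}{4d}+O(d^{-2}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $R'$ be defined like $R$, with $m'$ groups. Then $\E R'\le1$. The assumption on $z$ and Lemma \ref{lm:quant}(c) give
\[
\log\frac{t_{m-1}}{t_{m'-1}}\ge\frac{m'}{2(m-1)(m'-1)}\ge\frac n{2(m-1)(n-1)}=\frac{k\Delta}{2(k-1)}.
\]
By Lemma \ref{lm:R}(a), $t_{m-1}\E R\ge t_{m'-1}\E R'$ for every $x$. Multiplying by $2S_n/\sqrt n$ and averaging over the sample gives $\E I_m\ge\E I_{m'}$.

For the second assertion, permute $(1,-1,0,\dots,0)$ uniformly. Then $R=0$ if the two nonzero entries share a group, and $R=\beta^{-1/2}$ otherwise. So $\E R=\sqrt\beta$. For fixed $k$ and $m\to\infty$, \eqref{eq:CF} yields
\[
\log\frac{\E I_m}{\E I_n}=\frac{z^2-1}4\cdot\frac{k-1}{km}+O(m^{-2}),
\]
which is eventually negative if $z<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
If the observations have variance $\sigma^2$, the mean of the chi distribution gives $\E I_m=2\sigma\sqrt{2/n}\;\ell_{m-1}$, as in \cite{ZF}. So the inequality is Lemma \ref{lm:quant}(b). By \eqref{eq:CF} and Stirling's formula,
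\[
\log\ell_d=\log\frac z{\sqrt2}+\frac{z^2}{4d}+O(d^{-2}).
\]
Taking $n=m'=2m\to\infty$ shows that the constant cannot be increased.
\end{proof}

\section{Extensions}\label{sec:ext}

We consider two departures from the setting of Theorem \ref{thm:main}.

\subsubsection*{Situation 1}

Suppose that the data are not exchangeable, but are allocated to the groups at random. Inequality \eqref{eq:goal} holds for each fixed data set. So for $\alpha\le\alpha_*$, the length of \eqref{m-case}, averaged over the allocation, is at least the length of \eqref{n-case}. This needs no assumption on the data.

\subsubsection*{Situation 2}

Zhang and Fang \cite{ZF} ask about groups of unequal sizes $n_1,\dots,n_m$. The natural interval is the weighted one (compare \cite{HL}), whose length is
\[
I=2t_{m-1}\sqrt{\frac Q{n(m-1)}},\qquad Q=\sum_{i=1}^mn_i(\overline X_i-\overline X)^2 .
\]
For $iid$ normal data, $Q/\sigma^2$ has the $\chi^2_{m-1}$ law whatever the sizes. Theorem \ref{thm:normal} therefore holds for arbitrary group sizes.

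Theorem \ref{thm:main} does not extend to arbitrary sizes at any level. Fix $m$, take $n_1=\dots=n_{m-1}=1$, and let the data be $iid$ Bernoulli$(1/n)$. Then $Q\le\sum_{i<m}(X_i-\overline X_m)^2$, so $\E\sqrt Q\le2(m-1)/n$ and $\E I=O(n^{-3/2})$. With probability at least $1/e$ exactly one observation is nonzero, so $\E I_n\ge2z/(en)$. Hence $\E I<\E I_n$ for large $n$.

\section{Numerical Examples}\label{sec:num}

The values in this section come from exact formulas.

\subsection{Example 1}

Take $n=30$ and $\alpha=0.05$. The table shows the ratio $\E I_m/\E I_n$ for normal data, together with two lower bounds. The last row combines Lemmas \ref{lm:quant}(c) and \ref{lm:R}.

\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
$m$&5&10&15\\ \hline
Normal data, true value&1.287&1.085&1.039\\ \hline
Normal data, bound of Theorem \ref{thm:normal}&1.229&1.076&1.036\\ \hline
Bound for all exchangeable data&1.140&1.041&1.019\\ \hline
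\end{tabular}
\end{center}

Thus five groups lengthen the interval by at least 14\% on average, whatever the exchangeable law of the sample.

\subsection{Example 2}

Some restriction on $\alpha$ is needed even for $iid$ samples. For four independent symmetric random signs, $\E I_2=\frac34t_1$ and $\E I_4=\frac{2+\sqrt3}4t_3$. At $\alpha=0.7$ these equal $0.382$ and $0.396$, so the grouped interval is the shorter one.

\section{Discussion}\label{sec:disc}

The ordinary $t$-interval is no longer on average than the grouped one, for all exchangeable samples and all equal groupings, exactly when $\alpha\le\alpha_*$. The threshold is set by six observations in three pairs. This is a comparison of lengths at a common nominal level. Outside the normal model neither interval need have exact coverage, and we make no claim about coverage.

Two questions remain open. The first is the exact threshold for $iid$ samples, which lies between $\alpha_*$ and $0.7$ by Theorem \ref{thm:main} and Example 2. The second is whether $\E I_{m'}\le\E I_m$ holds for all exchangeable samples, all $\alpha\le\alpha_*$ and every pair of divisors $m<m'$ of $n$. Theorems \ref{thm:main} and \ref{thm:two} cover nested pairs and well separated pairs, but not pairs such as $m'=m+1$.

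\end{document}
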